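\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sd}{Sd}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\atp}{atp}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\wt}{wt}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{The Topological Expressiveness of\\ Topological Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological neural networks (TNNs) read a triangulation and are meant to learn properties of the space it describes. Their power is measured by the $k$-CCWL isomorphism tests, but these tests compare triangulations, and one space has infinitely many. This leaves a basic question: \emph{which properties of the space itself can a TNN express?} We answer it for attributed simplicial complexes of every dimension $d$. We introduce \emph{Euler refinement}, a color refinement that replaces counting by dimension and Euler characteristic. We prove that two spaces agree under this test if and only if, for every order and depth, they have triangulations that no TNN of that order and depth separates. For classifiers that do not depend on the triangulation, it follows that
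\[
\text{TNNs of any order and depth}\;\equiv\;\text{TNNs of order $1$ and depth $d$}\;\equiv\;\text{Euler refinement}.
\]
On closed manifolds, and among homotopy invariants, only functions of the Euler characteristic are expressible. Every inexpressible topological classifier needs order plus depth $\Omega(\log n)$ on inputs with $n$ cells, and this is tight on connected closed manifolds.
\end{abstract}

\section{Introduction}

The expressive power of graph neural networks is understood in two ways. The Weisfeiler--Leman (WL) hierarchy describes which pairs of inputs they separate \citep{xu,morris}. Logic describes which classifiers a single network computes on inputs of all sizes \citep{barcelo}. Topological neural networks (TNNs) extend message passing to the cells of a complex \citep{bodnar,hajij}. With the aim of determining the classifiers that TNNs represent, \citet{akbari} introduced a hierarchy of tests, $k$-CCWL, and a counting logic, $\TC_k$.

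Many of the classifiers that motivate TNNs are properties of a space, such as being orientable, being a sphere, or having a given homology. What is known about them comes from examples and experiments. \citet{eitan} used coverings to show that ordinary message passing misses orientability, planarity and homology, and proposed higher-order models as a remedy. \citet{akbari} remark that such global invariants should also escape $\TC_k$. \citet{mantra} observed that trained models deteriorate after one barycentric subdivision; see also \citet{schmidt}. On the other hand, WL tests of fixed order identify all maps on surfaces when the number of rounds may grow \citep{gv,desantis}. None of this determines which topological properties a single network can compute.

The closest mathematical results treat narrower kinds of invariants. \citet{levitt} characterized the Euler characteristic $\chi$ among homotopy invariants that are sums of functions of vertex links. For closed manifolds, an invariant is determined by $\chi$ if it is linear in the face numbers \citep{roberts}, an arbitrary function of them \citep{yua}, or a sum of functions of the face numbers of links \citep{yub}. Locality alone does not force such a conclusion, since Pontryagin numbers of oriented manifolds are sums of functions of oriented links \citep{lr}. In database theory, the first-order topological properties of closed semi-algebraic sets in the plane have been characterized by the cones around their points \citep{kpv,benedikt}. That setting is two-dimensional and has no counting.

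We give an exact characterization for all orders, all depths and all dimensions, allowing arbitrary singularities, attributes and aggregation functions. Informally, a TNN can measure the dimension and Euler characteristic of a region near each point, use the results to define new regions, and repeat. It can compute nothing else that is independent of the triangulation.

\subsection{Contributions}

\begin{itemize}[leftmargin=5.5em,itemsep=2pt]
\item[Section~\ref{sec:test}] \textit{Algorithm.} We define Euler refinement and its output, the \emph{Euler type}. Our main technical result is that two spaces of the same Euler type have triangulations with exactly the same nested link statistics (Theorem~\ref{thm:normal}).
\item[Section~\ref{sec:logic}] \textit{Logic.} We describe the functions of the Euler type by a modal logic $\EL$, in which Euler characteristic takes the place of counting (Proposition~\ref{prop:logic}).
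\item[Section~\ref{sec:game}] \textit{Game.} We show that after $q+1$ barycentric subdivisions, the $q$-round counting game sees only these statistics (Theorem~\ref{thm:game}). This gives our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}): for topological classifiers,
\[
\text{any order and depth}\;\equiv\;\text{order $1$, depth $d$}\;\equiv\;\text{Euler refinement}\;\equiv\;\EL .
\]
We deduce the results on manifolds, homotopy invariants and logarithmic depth.
\end{itemize}
We use the definitions of \citet{akbari}, but our proofs do not depend on their theorems.

\section{Background}

This section fixes the inputs, the classifiers and the model of computation.

\medskip\noindent\textbf{Complexes.} A \emph{complex} $K$ is a finite simplicial complex whose cells (nonempty simplices) carry attributes $a(\sigma)$ from a countable set. It is an attributed combinatorial complex whose rank function is dimension. A \emph{coface} of $\sigma$ is any cell $\rho\supseteq\sigma$, including $\sigma$. Each point of the polyhedron $|K|$ has the attribute of the open cell containing it. Subdivisions, such as the barycentric subdivision $\Sd K$, inherit attributes in this way. We call $L$ a \emph{retriangulation} of $K$ if there is a piecewise linear (PL) homeomorphism $|K|\to|L|$ preserving attributes. Equivalently, $K$ and $L$ have isomorphic subdivisions \citep{rs}.

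\medskip\noindent\textbf{Topological classifiers.} Let $\mathcal C$ be a class of complexes of dimension at most $d$ that is closed under retriangulation. A map $P:\mathcal C\to\{0,1\}$ is a \emph{topological classifier} if retriangulation does not change its value. This includes all homeomorphism-invariant and homotopy-invariant properties. Attributes let us also treat spaces with marked regions, such as knots.

\medskip\noindent\textbf{TNNs and $k$-CCWL.} For $k\ge2$, the $k$-CCWL test of \citet{akbari} first colors each $k$-tuple $\mathbf x$ of cells by its atomic type. This records ranks, attributes, equalities, and boundary, coboundary, lower and upper adjacencies. Each round appends to the color of $\mathbf x$ the multiset, over all pairs of cells $(\alpha,\beta)$, of the atomic type of $\mathbf x\alpha\beta$ together with the colors of $\mathbf x[\alpha/i]$ and $\mathbf x[\beta/i]$ for $1\le i\le k$. For $k=1$, a cell collects the colors in its four neighborhoods, where lower and upper neighbors are paired with the shared cell.

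A \emph{TNN of order $k$ and depth $t$} is any function of the multiset of $k$-CCWL colors after $t$ rounds. This is the usual idealization with injective layers and unrestricted readout. Our negative results therefore hold for all widths, weights and aggregation functions.

\medskip\noindent\textbf{Pebble game.} In each round of the bijective game of \citet{hella}, Duplicator chooses a bijection from the cells of $K$ to those of $L$. Spoiler then places a new pair of pebbles on a cell and its image. Duplicator wins if the pebbled pairs preserve dimension, attributes, inclusion and non-inclusion. We write $K\equiv_qL$ if she wins the $q$-round game. The following routine lemma is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:ccwl}
If $K\equiv_{k+2t+1}L$, then no TNN of order $k$ and depth $t$ separates $K$ and $L$. If $K\equiv_{2t+1}L$, then no sentence of quantifier depth $t$ in any $\TC_k$ separates them.
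\end{lemma}

\section{The Euler refinement test}\label{sec:test}

The number of cells in a region changes under subdivision, but its dimension and Euler characteristic do not. For a finite set $S$ of cells, put
\[
\mu(S)=\Big(\max_{\sigma\in S}\dim\sigma,\ \sum_{\sigma\in S}(-1)^{\dim\sigma}\Big),\qquad \mu(\emptyset)=(-1,0).
\]
The value of $\mu$ on a disjoint union is determined by its values on the parts. This pair is the measure of polyhedral sets studied by \citet{schanuel}. Iterating local Euler characteristics, as we do next, is close to the link operator of \citet{mp}.

\begin{tcolorbox}[title=Euler refinement test,colback=white]
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Initialization:} $c^0(\sigma)=a(\sigma)$.
\item \textbf{Update:} $c^{t+1}(\sigma)=\big(c^t(\sigma),\ p\mapsto\mu\{\rho\supseteq\sigma: c^t(\rho)=p\}\big)$.
\item \textbf{Output:} The \emph{Euler color} of $\sigma$ is $c(\sigma)=(c^t(\sigma))_{t\ge0}$. The \emph{Euler type} of $K$ is the function
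\[
E(K):\ p\mapsto\mu\{\sigma\in K:c(\sigma)=p\}.
\]
\end{enumerate}
\end{tcolorbox}

\begin{proposition}\label{prop:basic}
For complexes of dimension at most $d$:
\begin{enumerate}[itemsep=0pt]
\item A cell of a subdivision has the Euler color of the open cell containing it, and $E$ is invariant under retriangulation.
\item The color of a cell after $d$ rounds of $1$-CCWL determines its Euler color.
\item $c^{2d+2}(\sigma)$ determines $c(\sigma)$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:euler}.

\paragraph{Complexity.} A complex with $n$ cells has at most $2^{d+1}n$ pairs $\sigma\subseteq\rho$. For fixed $d$, the usual sorting and renaming of colors therefore compares two Euler types in $O(n\log n)$ operations.

\medskip
We next define a much finer statistic, which does depend on the triangulation. An \emph{ordered cell} is a tuple $x=(v_1,\dots,v_r)$ of distinct vertices spanning a cell. We write $\atp(x)$ for the list of attributes of its faces, indexed by the nonempty subsets of $\{1,\dots,r\}$. Its \emph{star type} is defined by downward recursion on $r$:
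\[
\tau_K(x)=\big(\atp(x),\ \ms{\tau_K(xv): xv\text{ is an ordered cell}}\big).
\]
Let $T(K)$ be the multiset of star types of the vertices of $K$. Without attributes, $T(K)=\ms{T(\lk v):v\text{ a vertex}}$. For a closed surface this is the degree sequence. For a closed $3$-manifold it is the multiset of degree sequences of the vertex links.

\begin{theorem}\label{thm:normal}
If $E(K)=E(L)$, then $K$ and $L$ have retriangulations $K'$ and $L'$ with $T(K')=T(L')$.
\end{theorem}

\noindent\textbf{Proof sketch.} We cut a complex into its dual cones, one for each cell, and triangulate each cone afresh. Suppose that the star types inside each cone depend linearly on those of its boundary, up to a term fixed by the Euler color. Then $T$ of the result depends only on the number of cells of each dimension and Euler color. These numbers can be equalized by subdivisions, because of Dehn--Sommerville relations. To obtain such cones, we prove a stronger statement by induction on dimension: the retriangulation can be reached through a triangulation of $|K|\times[0,1]$ whose star types depend on those of $K$ in the same linear way. Capping off these cylinders gives the cones for the next dimension. The full proof is in Appendix~\ref{app:normal}.

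\section{Euler logic}\label{sec:logic}

Formulas of \emph{Euler logic} $\EL$ are evaluated at a cell. They follow the grammar
\[
\varphi:=A_s\ \mid\ \neg\varphi\ \mid\ \textstyle\bigwedge_{i\in I}\varphi_i\ \mid\ \langle m,e\rangle\varphi ,
\]
where $s$ is an attribute and $m,e$ are integers. Conjunctions may be infinite, matching the unrestricted functions in a TNN, but each formula has finite modal depth. The semantics is:
\begin{itemize}[itemsep=0pt]
\item $K,\sigma\models A_s$ if and only if $a(\sigma)=s$;
\item $K,\sigma\models\langle m,e\rangle\varphi$ if and only if $\mu\{\rho\supseteq\sigma:K,\rho\models\varphi\}=(m,e)$.
\end{itemize}
We write $K\models[m,e]\varphi$ if $\mu\{\sigma:K,\sigma\models\varphi\}=(m,e)$. A \emph{sentence} is a possibly infinite Boolean combination of such statements, of bounded depth.

\begin{proposition}\label{prop:logic}
A classifier on complexes of dimension at most $d$ is definable in $\EL$ if and only if it is a function of the Euler type.
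\end{proposition}
\begin{proof}
By induction, $c^t(\sigma)$ determines which formulas of depth $t$ hold at $\sigma$. Hence $E(K)$ determines every sentence. Conversely, each round-$t$ color $p$ is defined by a formula $\varphi_p$ of depth $t$, since the next color $(p,\nu)$ is defined by $\varphi_p\wedge\bigwedge_{p'}\langle\nu(p')\rangle\varphi_{p'}$. By Proposition~\ref{prop:basic}(3), each Euler type is defined by a conjunction of statements $[m,e]\varphi_p$ with $t=2d+2$. Take the disjunction over the accepted types.
\end{proof}

\paragraph{Limitations.} Our results concern networks that must be correct on all triangulations. The triangulations we construct are large and have vertices of high degree. We do not treat non-simplicial complexes, or extra inputs such as coordinates, identifiers, an orientation or precomputed spectral features.

\section{The pebble game on subdivided complexes}\label{sec:game}

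Star types ignore most of the incidences in a complex. The next theorem shows that repeated subdivision hides everything they ignore.

\begin{theorem}\label{thm:game}
If $T(K)=T(L)$, then $\Sd^{q+1}K\equiv_q\Sd^{q+1}L$ for every $q\ge1$.
\end{theorem}

\noindent\textbf{Proof sketch.} Both complexes fold onto a subdivided simplex. Equality of $T$ supplies several bijections between the fibers over each cell of that simplex, and Duplicator must choose compatible ones over incident cells. She chooses according to certain distances in the simplex. Each subdivision doubles the room for her thresholds, and each move of Spoiler halves it. The full proof is in Appendix~\ref{app:game}.

\medskip
Together, Theorems~\ref{thm:normal} and~\ref{thm:game} give the main equivalence.

\begin{theorem}\label{thm:main}
For complexes $K$ and $L$ of dimension at most $d$, the following are equivalent:
\begin{enumerate}[itemsep=0pt]
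\item $E(K)=E(L)$.
\item They have retriangulations $K',L'$ with $\Sd^{q+1}K'\equiv_q\Sd^{q+1}L'$ for every $q\ge1$.
\item For all $k$ and $t$, they have retriangulations that no TNN of order $k$ and depth $t$ separates.
\item They have retriangulations that no TNN of order $1$ and depth $d$ separates.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:normal} and~\ref{thm:game} give $1\Rightarrow2$, and Lemma~\ref{lem:ccwl} gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is trivial. Proposition~\ref{prop:basic} gives $4\Rightarrow1$.
\end{proof}

\begin{corollary}\label{cor:main}
For a topological classifier $P$ on a class $\mathcal C$ of dimension at most $d$, where $d\ge1$, the following are equivalent:
\begin{enumerate}[itemsep=0pt]
\item $P$ is computed by a TNN of some order and depth.
\item $P$ is computed by a TNN of order $1$ and depth $d$.
\item $P$ is a function of the Euler type.
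\item $P$ is definable in $\EL$.
\end{enumerate}
These conditions hold whenever $P$ is definable in some $\TC_k$. If they fail, then a TNN of order $k$ and depth $t$ that is correct on all members of $\mathcal C$ with at most $n$ cells satisfies
\[
k+2t\ \ge\ \frac{\log n}{\log\,(d+1)!}-O_P(1).
\]
\end{corollary}
\begin{proof}
Propositions~\ref{prop:basic} and~\ref{prop:logic} give $4\Leftrightarrow3\Rightarrow2\Rightarrow1$. Suppose 3 fails. Choose $K,L\in\mathcal C$ with $E(K)=E(L)$ and $P(K)\ne P(L)$, and take $K',L'$ from Theorem~\ref{thm:main}(2). By Lemma~\ref{lem:ccwl}, no $\TC_k$ sentence defines $P$, and every TNN of order $k$ and depth $t$ errs on $\Sd^{k+2t+2}K'$ or on $\Sd^{k+2t+2}L'$. These complexes have $O_P\big(((d+1)!)^{k+2t}\big)$ cells, which gives the bound.
\end{proof}

In the next three statements, complexes are nonempty and have no attributes. The proofs are in Appendix~\ref{app:cons}.

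\begin{corollary}[Manifolds]\label{cor:manifold}
A topological classifier of closed PL $d$-manifolds is computed by a TNN if and only if it is a function of $\chi$. For odd $d$ it must be constant. Moreover, for every $s$, any two closed PL $d$-manifolds with the same $\chi$ have triangulations containing equally many copies of each complex with at most $s$ cells.
\end{corollary}

\begin{corollary}[Homotopy invariants]\label{cor:homotopy}
A homotopy-invariant classifier on all complexes of dimension at most $d$ is computed by a TNN if and only if it is a function of $\chi$.
\end{corollary}

The logarithmic bound is optimal up to a constant factor. This follows from the argument that \citet{gv} used for surfaces.

\begin{proposition}\label{prop:tight}
Fix $d\ge1$. Every isomorphism-invariant classifier of connected closed PL $d$-manifolds with at most $n$ cells is computed by a TNN of order $3d+3$ and depth $O(\log n)$.
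\end{proposition}

\begin{example}
We illustrate both directions of Theorem~\ref{thm:main}.
\begin{itemize}[itemsep=1pt]
\item The suspension of the torus and two disjoint suspensions of the projective plane both have $\chi=2$. At a pole, $\mu$ of the set of cofaces is $(3,1)$ in the first space and $(3,0)$ in the second. Elsewhere it is $(3,-1)$. So one TNN of order $1$ separates them in all triangulations. No TNN does this for the suspensions of the torus and the Klein bottle.
\item Mark a PL knot in $S^3$ by an attribute. At a cell of the knot, the marked and unmarked cofaces have measures $(1,-1)$ and $(3,0)$. There are two Euler colors, of total measure $(1,0)$ and $(3,0)$, whatever the knot. So no TNN tells any knot from any other in all triangulations.
\end{itemize}
\end{example}

\section{Conclusion}

We have determined the properties of spaces that a TNN can compute from an arbitrary triangulation: they are exactly the functions of the Euler type. For these tasks the $k$-CCWL hierarchy collapses to its first level, and the depth to the dimension of the input. Any other topological property requires order or depth to grow at least logarithmically with the input, or requires additional input features. The corresponding classification for triangulations of bounded degree remains open.

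\appendix
\section*{Appendix Overview}
Appendix~\ref{app:notation} introduces two tools for tracking star types. Appendix~\ref{app:euler} establishes the properties of Euler refinement. Appendices~\ref{app:normal} and~\ref{app:game} prove Theorems~\ref{thm:normal} and~\ref{thm:game}, and Appendix~\ref{app:cons} proves their consequences.

\section{General Notation}\label{app:notation}

We write $\bar\sigma$ for the complex of faces of $\sigma$, and $*$ for the join. We regard $T(K)$ as a vector in the rational vector space whose basis is the set of star types. The word \emph{linear} refers to this structure. For the empty tuple, put $\tau_K(\emptyset)=T(K)$.

The type $\tau_K(x)$ depends only on the closed star of $x$. It determines the multiset of types of the extensions of $x$ by $r$ vertices, and each coface with $r$ additional vertices occurs $r!$ times among these. In particular, if a quantity attached to each cell is determined by the star type of any ordering of that cell, then its sum over all cells is linear in $T(K)$.

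\subsection{Local constructions}

A \emph{local construction} $F$ sends complexes to complexes, functorially with respect to attribute-preserving embeddings, and has the following property. Each cell $y$ of $F(K)$ has a \emph{carrier} $\sigma\in K\cup\{\emptyset\}$ such that, for every subcomplex $K_0\subseteq K$,
\[
y\in F(K_0)\iff\sigma\in K_0\cup\{\emptyset\}.
\]
Inputs may have marked subcomplexes, with the marks treated as part of the attributes. Barycentric subdivision, the join with a fixed complex, forgetting marks, and passing to a marked subcomplex are local. So is any composition of local constructions.

An ordering $x$ of $\sigma$ identifies $F(\bar\sigma)$ with a model complex depending only on $\atp(x)$. The \emph{position} of $y$ is its image in this model.

\begin{lemma}\label{lem:local}
Let $F$ be local, let $y$ be an ordered cell of $F(K)$, and let $x$ be an ordering of its carrier. Then $\tau_{F(K)}(y)$ is determined by $\tau_K(x)$ and the position of $y$. Hence $T(F(K))$ is a function of $T(K)$, and the contribution of the vertices with nonempty carrier is linear in $T(K)$.
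\end{lemma}
\begin{proof}
Use downward induction on the length of $y$. Its position determines $\atp(y)$. Let $\sigma$ be its carrier, and group the extensions $yw$ by their carrier $\rho\supseteq\sigma$. Let $x'$ be an ordering of $\rho$ extending $x$. The positions of the extensions with carrier $\rho$ are determined by $\atp(x')$ and the position of $y$. By induction, their star types are then determined by $\tau_K(x')$. Summing over all $x'$ with weights $1/|\rho\setminus\sigma|!$ gives a multiset determined by $\tau_K(x)$ and the position of $y$. For the last assertion, group the vertices of $F(K)$ by carrier.
\end{proof}

\subsection{Cylinders}

A \emph{cylinder from $K$ to $K'$} is a complex $W$ containing $K$ and $K'$ as disjoint subcomplexes, together with an attribute-preserving PL homeomorphism $|W|\to|K|\times[0,1]$ that is the identity from $|K|$ to $|K|\times0$ and maps $|K'|$ onto $|K|\times1$. Thus $K'$ is a retriangulation of $K$. We compute $T(W)$ with the two ends marked, so $T(K)$ and $T(K')$ are linear in $T(W)$.

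If $K'$ subdivides $K$, the \emph{prism} $\Pr(K,K')$ is the following cylinder. Put $K$ at the bottom of $|K|\times[0,1]$ and $K'$ at the top. In order of increasing dimension of $\sigma\in K$, triangulate $\sigma\times[0,1]$ as a cone from its center. Write $\Pr(K)=\Pr(K,K)$. The ends of a prism are induced subcomplexes, and no edge joins them. The constructions $\Pr(K)$ and $\Pr(K,\Sd^3K)$ are local, as is attaching a prism along a marked subcomplex.

\begin{lemma}\label{lem:compose}
Given cylinders $W_1$ from $K$ to $K'$ and $W_2$ from $K'$ to $K''$, there is a cylinder $W$ from $K$ to $K''$ such that $T(W)$ is a fixed linear function of $(T(W_1),T(W_2))$.
\end{lemma}
\begin{proof}
Glue $W_1$, $\Pr(K')$ and $W_2$ end to end. A vertex of $W_2$ has its star in $\Pr(K')\cup W_2$. Every other vertex has its star in $W_1\cup\Pr(K')$. Apply Lemma~\ref{lem:local} to these two local constructions.
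\end{proof}

\section{Euler Refinement}\label{app:euler}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(1) We use additivity of the Euler characteristic: if a relatively open convex polytope of dimension $r$ is partitioned into finitely many relatively open convex polytopes, then the parts have measure $(r,(-1)^r)$.

Let $K'$ subdivide $K$, and let the open cell $\sigma'\in K'$ lie in the open cell $\sigma\in K$. A small open cube around an interior point of $\sigma'$ meets exactly the open cofaces of $\sigma'$. For each $\rho\supseteq\sigma$, those inside the open cell $\rho$ partition its intersection with the cube. Their measure is therefore $\mu\{\rho\}$. By induction on $t$, we get $c^t(\sigma')=c^t(\sigma)$. Likewise, all the cells of $K'$ inside the open cell $\rho$ have measure $\mu\{\rho\}$, so $E(K')=E(K)$.

(2) Define $u(\sigma)$ recursively to consist of $\dim\sigma$, $a(\sigma)$, and the multiset of $u(\rho)$ over the cofaces of dimension $\dim\sigma+1$. It is determined by $d$ rounds of $1$-CCWL. Each coface of codimension $r$ is reached by $r!$ chains, so $u(\sigma)$ determines the multiset of $u(\rho)$ over all cofaces. By induction it determines every $c^t(\sigma)$.

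(3) Consider all complexes of dimension at most $d$ together. Call a round-$t$ color \emph{final} if all cells with that color have the same Euler color. Suppose that at round $t$ all cells of dimension greater than $j$ have final colors. We show that at round $t+2$ so does each $j$-cell $\sigma$. Starting from $j=d$ and $t=0$, this proves the claim.

We may assume that $c^t(\sigma)$ is not final. Let $U$ be the set of cells $\rho$ such that $c^{t+1}(\rho)=c^{t+1}(\sigma)$, and every coface of $\rho$ whose round-$t$ color is not final also has round-$(t+1)$ color $c^{t+1}(\sigma)$. Then $\sigma\in U$, and membership in $U$ is determined by $c^{t+2}$. Every coface of a cell in $U$ either lies in $U$ or has a final round-$t$ color.

Suppose $c^s$ is constant on $U$, where $s\ge t$. Then $c^s$ and $c^t$ determine each other on the cofaces of cells in $U$. Since $c^{t+1}$ is constant on $U$, so is $c^{s+1}$. By induction $c$ is constant on $U$, so $c^{t+2}(\sigma)$ is final.
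\end{proof}

The proof of (2) also shows that the star type of a cell determines its Euler color. From now on, \emph{color} means Euler color unless a round is specified.

The color of $\sigma$ determines $\mu\{\rho\supseteq\sigma:c(\rho)=p\}$ for every $p$. To see this for two given cells, take a round at which the refinement of their complexes is jointly stable. We may therefore define, for any cell $\sigma$ of color $q$,
\[
m(q)=\max\{\dim\rho:\rho\supseteq\sigma,\ c(\rho)=q\},\qquad
e(q,p)=\sum_{\rho\supseteq\sigma,\ c(\rho)=p}(-1)^{\dim\rho}.
\]
A \emph{$p$-site} is a cell of color $p$ and dimension $m(p)$. Every cell of color $p$ is contained in a $p$-site. Evaluating at a site shows that $e(p,p)=(-1)^{m(p)}$, and that
\begin{equation}\label{eq:order}
\text{if a cell of color $q$ has a coface of color $p\ne q$, then }m(q)<m(p).
\end{equation}
Indeed, a $q$-site then has a proper coface of color $p$.

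\begin{lemma}\label{lem:link}
Give each $\alpha\in\lk\sigma$ the attribute $a(\alpha\cup\sigma)$. Then $E(\lk\sigma)$ is determined by $j=\dim\sigma$ and $p=c(\sigma)$.
\end{lemma}
\begin{proof}
The map $\alpha\mapsto\alpha\cup\sigma$ matches the cofaces of $\alpha$ in the link with the cofaces of $\alpha\cup\sigma$, and raises dimensions by $j+1$. By induction on $t$, the round-$t$ color of $\alpha$ in the link is thus a function of $j$ and $c(\alpha\cup\sigma)$. It remains to determine the measure of the proper cofaces of $\sigma$ of each color. For colors other than $p$, it is determined by $p$. For the color $p$, this set is empty if $m(p)=j$. Otherwise its measure is $(m(p),\,e(p,p)-(-1)^j)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

Given a finite family of complexes $(A_i)$, call a family of vectors $(u_i)$ \emph{affine} if
\[
u_i=\ell(T(A_i))+h(E(A_i))
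\]
for a linear map $\ell$ and an arbitrary function $h$, both independent of $i$. Sums and linear images of affine families are affine. Theorem~\ref{thm:normal} follows by applying the next statement to the family $(K,L)$.

\begin{proposition}\label{prop:ind}
For every finite family $(A_i)$ of complexes of dimension at most $d$, there are cylinders $W_i$ from $A_i$ to complexes $A_i'$ such that $(T(W_i))$ is affine and $T(A_i')$ depends only on $E(A_i)$.
\end{proposition}

Let $f_{j,p}(K)$ be the number of $j$-cells of color $p$, and let $f(K)$ be the vector of these numbers. It is linear in $T(K)$. We first show how to adjust $f$, and then how to make $T$ a function of $f$.

\subsection{Adjusting the face numbers}

For $m\ge1$, an \emph{$m$-gadget} is a subdivision $G$ of the simplex $\Delta^m$ that does not subdivide its boundary. Fix an ordered $m$-cell of $\Sd^3\Delta^m$ containing the barycenter. For an ordered $m$-cell $x$ of $K$, let $x^\circ$ be the corresponding cell of $\Sd^3K$. To \emph{insert $G$ at $x$} is to subdivide $\Sd^3K$ by replacing the closed star of $x^\circ$ with $G*\lk x^\circ$.

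\begin{lemma}\label{lem:insert}
There are a linear map $\ell_0$ and functions $\psi,\psi'$ with the following property. Let $K'$ be obtained by inserting gadgets $G_1,\dots,G_s$ at orderings $x_1,\dots,x_s$ of distinct cells of $K$. Then there is a cylinder $W$ from $K$ to $K'$, and
\[
T(W)=\ell_0(T(K))+\sum_i\psi(\tau_K(x_i),G_i),\qquad
T(K')=T(\Sd^3K)+\sum_i\psi'(\tau_K(x_i),G_i).
\]
\end{lemma}
\begin{proof}
In $\Sd^3K$, the closed stars of distinct vertices of $\Sd K$ are disjoint, and each lies in the open star of that vertex in $\Sd K$. So the closed stars of the cells $x_i^\circ$ are disjoint, and the $i$th lies in the open star of $x_i$ in $K$.

Compare $\Pr(\Sd^3K,K')$ with $\Pr(\Sd^3K)$. The $i$th insertion creates or alters the stars only of vertices lying over the closed star of $x_i^\circ$. These stars are untouched by the other insertions, and they lie over the closed star $\bar x_i*N_i$ of $x_i$ in $K$, where $N_i=\lk x_i$. Hence the difference in $T$ is a sum over $i$, whose $i$th term is the same difference for the complex $\bar x_i*N_i$ with a single insertion.

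Give each $\alpha\in N_i$ the list of attributes of the cells $\beta\cup\alpha$, for $\beta\subseteq x_i$. Then $\tau_K(x_i)$ determines $T(N_i)$. The two prisms for $\bar x_i*N_i$ are local constructions on $N_i$, specified by $\atp(x_i)$ and $G_i$. By Lemma~\ref{lem:local}, the $i$th term depends only on $\tau_K(x_i)$ and $G_i$.

Composing $\Pr(K,\Sd^3K)$ with $\Pr(\Sd^3K,K')$ by Lemma~\ref{lem:compose} gives the first formula. Passing to the top end gives the second.
\end{proof}

Suppose that for each color $p$ under consideration with $m(p)\ge1$, we have fixed the star type of some ordered $p$-site. By Lemma~\ref{lem:insert}, inserting $G$ at a site of that type adds a fixed vector $g_{p,G}$ to $f(\Sd^3K)$. The next lemma uses Dehn--Sommerville relations for the color classes, in the spirit of \citet{cy}.

\begin{lemma}\label{lem:lattice}
There are finite sets $\mathcal G_m$ of $m$-gadgets, with $\mathcal G_0=\emptyset$, such that the vectors $g_{p,G}$ with $G\in\mathcal G_{m(p)}$ are linearly independent. If $E(K)=E(L)$, then $f(K)-f(L)$ is an integer combination of those for which $p$ occurs in $K$.
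\end{lemma}
\begin{proof}
\emph{One color.} Let $\Lambda_m$ be the lattice of integer vectors $(\delta_0,\dots,\delta_m)$ that satisfy, with $\delta_{-1}=0$,
\[
\sum_{i\ge j}(-1)^i\binom{i+1}{j+1}\delta_i=(-1)^m\delta_j\qquad(-1\le j\le m).
\]
Make the unimodular change of variables $\sum_ih_iz^i=\sum_i\delta_{i-1}z^i(1-z)^{m+1-i}$. It turns these equations, which are the Dehn--Sommerville equations, into $h_i=h_{m+1-i}$ \citep[Section~8.3]{ziegler}. As $h_0=0$, the coordinates $h_1,\dots,h_r$ identify $\Lambda_m$ with $\mathbb Z^r$, where $r=\lfloor(m+1)/2\rfloor$. In particular $\Lambda_0=0$.

Let $m\ge1$ and $0\le b\le r$. The sphere $\partial\Delta^b*\partial\Delta^{m+1-b}$ bounds a simplicial polytope, and a Schlegel diagram of that polytope is an $m$-gadget $G_b$. The difference between the face numbers of $G_b$ and of $\Delta^m$ has $h$-polynomial
\[
(1+\dots+z^b)(1+\dots+z^{m+1-b})-1-z^{m+1}.
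\]
So it lies in $\Lambda_m$ and has $h_i=\min(i,b)+1$ for $1\le i\le r$. Let $\mathcal G_m=\{G_0\}\cup\{G_b:2\le b\le r\}$. Subtracting the vector of $G_0$ from the others gives the matrix $(\min(i,b))_{1\le i,b\le r}$, which has determinant $1$. These gadgets therefore give a basis of $\Lambda_m$.

\emph{All colors.} The color-$p$ part of $g_{p,G}$ is the basis vector of $G$. Its other nonzero entries belong to colors of proper cofaces of a $p$-site. Such colors have a larger value of $m$, and they occur in every complex in which $p$ occurs. This triangular form proves independence.

Count the pairs $\sigma\subseteq\rho$ with $\dim\sigma=j$ and $c(\rho)=p$, with sign $(-1)^{\dim\rho}$. In every complex this gives
\begin{equation}\label{eq:ds}
\sum_{i\ge j}(-1)^i\binom{i+1}{j+1}f_{i,p}=\sum_qe(q,p)f_{j,q}\qquad(j\ge0).
\end{equation}
A difference $\delta$ of $f$-vectors of two complexes with equal Euler type satisfies \eqref{eq:ds}, and also $\sum_i(-1)^i\delta_{i,p}=0$. This applies to $f(K)-f(L)$ and to each $g_{p,G}$, hence to their integer combinations. If such a combination vanishes on all colors $q$ with $m(q)<m(p)$, then its color-$p$ part lies in $\Lambda_{m(p)}$, by \eqref{eq:order} and $e(p,p)=(-1)^{m(p)}$.

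Now start from $f(K)-f(L)$ and go through the colors of $K$ in order of nondecreasing $m$. At color $p$, subtract the integer combination of the $g_{p,G}$ that clears the color-$p$ part. Earlier colors are unaffected, so we end at zero.
\end{proof}

\subsection{Refilling the dual cones}

\begin{lemma}\label{lem:refill}
Assume Proposition~\ref{prop:ind} in dimension $d-1$. For every finite family $(K_i)$ of dimension at most $d$, there are cylinders $W_i$ from $K_i$ to complexes $K_i^\#$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T(K_i^\#)$ is a linear function of $f(K_i)$;
\item for each color $p$ there is a star type $s_p$ such that every $K_i^\#$ in which $p$ occurs has an ordered $p$-site of type $s_p$;
\item $T(W_i)$ is a linear function of $T(K_i)$.
\end{enumerate}
The linear functions are the same for all $i$.
\end{lemma}
\begin{proof}
Write $K$ for any member of the family. The dual cone $D^0_\sigma\subseteq\Sd K$ consists of the chains of cofaces of $\sigma$. It is the cone from the barycenter of $\sigma$ over $B^0_\sigma=\bigcup_{\rho\supsetneq\sigma}D^0_\rho$. The complex $B^0_\sigma$ is isomorphic to $\Sd\lk\sigma$, with attributes as in Lemma~\ref{lem:link}.

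\medskip\noindent\emph{Step 1: construction.} For $j=d,d-1,\dots,0$ and every $j$-cell $\sigma$, we construct a complex
\[
D_\sigma\supseteq B_\sigma:=\bigcup_{\rho\supsetneq\sigma}D_\rho
\]
and an attribute-preserving PL homeomorphism $|D_\sigma|\to|D^0_\sigma|$ extending the earlier ones.

The earlier homeomorphisms show that $B_\sigma$ is a retriangulation of $\lk\sigma$. So it has dimension at most $d-1$, and $E(B_\sigma)$ depends only on $j$ and $c(\sigma)$. Apply Proposition~\ref{prop:ind} to the family of all $B_\sigma$, with $\sigma$ ranging over the $j$-cells of \emph{all} the $K_i$. This gives cylinders $V_\sigma$ from $B_\sigma$ to $B'_\sigma$. Glue the following pieces end to end, using new vertices outside the initial copy of $B_\sigma$:
\[
D_\sigma=\Pr(B_\sigma)\ \cup\ V_\sigma\ \cup\ \Pr(B'_\sigma)\ \cup\ (o_\sigma*B'_\sigma).
\]
The apex $o_\sigma$ has attribute $a(\sigma)$, and a cell $o_\sigma\cup y$ has the attribute of $y$. If $B_\sigma$ is empty, then $D_\sigma$ is the point $o_\sigma$. A cone with a collar attached is again a cone. So the homeomorphism on $B_\sigma$ extends to $D_\sigma$, taking $o_\sigma$ to the barycenter of $\sigma$.

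Every cell of $D_\sigma\setminus B_\sigma$ contains a new vertex. Hence the $D_\sigma$ intersect in the same pattern as the dual cones, and the homeomorphisms fit together. In particular, $K^\#:=B_\emptyset=\bigcup_\sigma D_\sigma$ is a retriangulation of $K$.

Let $\wt(\sigma)$ be the multiset of the types $\tau_{D_\sigma}(w)$ of the new vertices $w$ of $D_\sigma$. By Lemma~\ref{lem:local}, those outside $o_\sigma*B'_\sigma$ contribute a linear function of $T(V_\sigma)$. The others have their stars in $\Pr(B'_\sigma)\cup(o_\sigma*B'_\sigma)$, so they contribute a function of $T(B'_\sigma)$ and $a(\sigma)$. By the choice of $V_\sigma$, there are a linear map $\ell_j$ and a function $h_j$ with
\begin{equation}\label{eq:wt}
\wt(\sigma)=\ell_j(T(B_\sigma))+h_j(c(\sigma))\qquad(\dim\sigma=j).
\end{equation}

\medskip\noindent\emph{Step 2: the stars of the new vertices.} Fix $\sigma$ and put $P_\sigma=D_\sigma$. For $\pi\subsetneq\sigma$, define by downward recursion
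\[
Q_\pi=\bigcup_{\pi\subsetneq\rho\subseteq\sigma}P_\rho\ \subseteq B_\pi,\qquad\text{and, if }\pi\ne\emptyset,\qquad P_\pi=\Pr(Q_\pi)\subseteq\Pr(B_\pi)\subseteq D_\pi .
\]
A new vertex $w$ of $D_\sigma$ belongs to $D_\pi$ exactly when $\pi\subseteq\sigma$. For nonempty $\pi\subsetneq\sigma$, its star in $D_\pi$ lies in the prism over its closed star in $B_\pi$. By downward induction, its star in $B_\pi$ lies in $Q_\pi$, and its star in $D_\pi$ lies in $P_\pi$.

The complexes $P_\pi$ and $Q_\pi$ arise from $D_\sigma$ by attaching prisms in a pattern that depends only on $|\sigma\setminus\pi|$. These are local constructions. By Lemma~\ref{lem:local}, $\tau_{B_\pi}(w)=\Phi_{|\sigma\setminus\pi|}(\tau_{D_\sigma}(w))$ for fixed functions $\Phi_r$, which we extend linearly. Thus, for all $\pi\in K\cup\{\emptyset\}$,
\begin{equation}\label{eq:boundary}
T(B_\pi)=\sum_{\sigma\supsetneq\pi}\Phi_{|\sigma\setminus\pi|}(\wt(\sigma)).
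\end{equation}

\medskip\noindent\emph{Step 3: proof of (a).} Let $S_j=\sum_{\dim\sigma=j}\wt(\sigma)$. Summing \eqref{eq:wt} and \eqref{eq:boundary} over the $j$-cells gives
\[
S_j=\ell_j\Big(\sum_{r>j}\binom{r+1}{j+1}\Phi_{r-j}(S_r)\Big)+\sum_pf_{j,p}(K)\,h_j(p).
\]
By downward induction, each $S_j$ is linear in $f(K)$. So is $T(K^\#)=\sum_j\Phi_{j+1}(S_j)$.

\medskip\noindent\emph{Step 4: proof of (b).} Let $\sigma$ be a $p$-site of $K$. The type of $o_\sigma$ in $D_\sigma$ is determined by $T(B'_\sigma)$ and $a(\sigma)$, hence by $p$. By Step 2, so is its type in $K^\#$. The vertex $o_\sigma$ has color $p$ by Proposition~\ref{prop:basic}(1), so it extends to an ordered $p$-site. Its type determines the types of all its extensions, and which of them are $p$-sites. Choose one of these types as $s_p$.

\medskip\noindent\emph{Step 5: proof of (c).} Put
\[
W=\bigcup_{\alpha\in K}\bar\alpha*D_\alpha ,
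\]
where a cell that joins a face of $\alpha$ with $y\in D_\alpha$ has the attribute of $y$. With $D^0_\alpha$ in place of $D_\alpha$, this is the triangulation of $|K|\times[0,1]$ obtained by coning each $\alpha\times[0,1]$ from the barycenter of its top face. Choose subdivisions of $K^\#$ and $\Sd K$ that make the homeomorphism of Step 1 simplicial. They induce isomorphic subdivisions of the two unions of joins. So $W$ is a cylinder from $K$ to $K^\#$.

By \eqref{eq:wt}, \eqref{eq:boundary} and downward induction, $\wt(\sigma)$ is determined by the star type in $K$ of any ordering of $\sigma$. By Step 2, the star in $W$ of a new vertex $w$ of $D_\sigma$ lies in
\[
\bigcup_{\emptyset\ne\alpha\subseteq\sigma}\bar\alpha*P_\alpha .
\]
This is a local construction on $D_\sigma$, specified by the attributes on $\bar\sigma$, in which the vertices of $\sigma$ have empty carrier. Let $x$ be an ordered face of $\sigma$, possibly empty, and let $x'$ be an ordering of $\sigma$ extending $x$. By Lemma~\ref{lem:local}, $\tau_W(xw)$ is determined by $\tau_{D_\sigma}(w)$, $\atp(x')$ and the length of $x$. Therefore
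\begin{equation}\label{eq:mixed}
\ms{\tau_W(xw):w\text{ new in }D_\sigma}\text{ is determined by }\tau_K(x')\text{ and the length of }x.
\end{equation}
Taking $x=\emptyset$ shows that the vertices of $K^\#$ contribute to $T(W)$ a linear function of $T(K)$.

Finally, let $x$ be an ordered cell of $K$. Its extensions in $W$ by one vertex are its extensions in $K$ and those in \eqref{eq:mixed}, for the cofaces $\sigma$ of $x$. By downward induction on length, $\tau_W(x)$ is a function of $\tau_K(x)$. So the vertices of $K$ also contribute a linear function of $T(K)$.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
For $d=-1$ all complexes are empty and the claim is trivial. Assume it for $d-1$, and write $E_i=E(A_i)$. We build four successive families of cylinders, each with affine $T$, and compose them by Lemma~\ref{lem:compose}. The Euler types $E_i$ remain unchanged throughout.

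\medskip\noindent\emph{Stage 1: one standard site per color.} Apply Lemma~\ref{lem:refill} to $(A_i)$, and put $K_i=A_i^\#$. The cylinders are affine by (c). By (b), each $K_i$ has a $p$-site of type $s_p$ for each of its colors $p$.

\medskip\noindent\emph{Stage 2: many standard sites.} Let $M$ be a positive integer, chosen below. For each $m\ge1$, fix an $m$-gadget with at least $M$ cells of dimension $m$ that are disjoint from its boundary. Repeated stellar subdivision of $m$-cells produces one. For each color $p$ of $K_i$ with $m(p)\ge1$, insert this gadget at one site of type $s_p$. Call the result $L_i$. The list of insertions depends only on $E_i$. So by Lemma~\ref{lem:insert} the cylinders are affine, and
\begin{equation}\label{eq:stage2}
f(\Sd^3L_i)=u_i+h_M(E_i),\qquad\text{where }u_i:=f(\Sd^6K_i),
\end{equation}
for some function $h_M$. The vector $u_i$ is linear in $T(A_i)$ and does not depend on $M$.

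Let $\gamma$ be one of the $M$ inner cells of the gadget inserted at the $p$-site $x$. It is a $p$-site with closed star $\bar\gamma*\lk x^\circ$. For $\emptyset\ne\beta\subseteq\gamma$ and $\alpha\in\lk x^\circ\cup\{\emptyset\}$, the cell $\beta\cup\alpha$ has the attribute of $x^\circ\cup\alpha$. So the star type $s'_p$ of $\gamma$ is determined by that of $x^\circ$, hence by $s_p$. In particular, $s'_p$ depends on neither $i$ nor $M$.

\medskip\noindent\emph{Stage 3: equal face numbers.} Define the vectors $g_{p,G}$ of Lemma~\ref{lem:lattice} using the types $s'_p$. They are independent, so some linear map $\lambda$ sends each $g_{p,G}$ to the unit vector indexed by $(p,G)$. Choose one index for each Euler type in the family, and let $i^*$ be the index chosen for $E_i$. Let $\mathbf 1_i$ be the indicator vector of the pairs $(p,G)$ with $p$ occurring in $K_i$. Put
\[
n_i=\lambda(u_{i^*}-u_i)+R\,\mathbf 1_i .
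\]
By Lemma~\ref{lem:lattice}, $n_i$ is an integer vector supported on these pairs. Choose the integer $R$ so large that all $n_i$ are nonnegative. The family $(n_i)$ is affine and does not depend on $M$. Now choose $M$ larger than the sum of the entries of each $n_i$.

In $L_i$, insert $n_i(p,G)$ copies of $G$ at sites of type $s'_p$, using a different site for every insertion. Call the result $L'_i$. The cylinders are affine by Lemma~\ref{lem:insert}. By \eqref{eq:stage2},
\[
f(L'_i)=u_i+h_M(E_i)+\sum_{p,G}n_i(p,G)\,g_{p,G}
=u_{i^*}+h_M(E_i)+R\sum_{p,G}\mathbf 1_i(p,G)\,g_{p,G}.
\]
This depends only on $E_i$.

\medskip\noindent\emph{Stage 4: equal star types.} Apply Lemma~\ref{lem:refill} to $(L'_i)$, and put $A'_i=(L'_i)^\#$. The cylinders are affine by (c), since $(T(L'_i))$ is affine. By (a), $T(A'_i)$ is a function of $f(L'_i)$, hence of $E_i$.
\end{proof}

\section{The Pebble Game}\label{app:game}

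\begin{proof}[Proof of Lemma~\ref{lem:ccwl}]
For a tuple $\mathbf x$ of cells, let $\tp_0(\mathbf x)$ record dimensions, attributes and inclusions. Put $\tp_{q+1}(\mathbf x)=(\tp_q(\mathbf x),\ms{\tp_q(\mathbf x\alpha):\alpha\in K})$. By induction, Duplicator wins $q$ more rounds from a position if and only if its two tuples have the same $\tp_q$. A winning position stays winning when pebbles are removed or reordered. So $\tp_q(\mathbf x\alpha\beta)$ determines $\tp_q(\mathbf x[\alpha/i])$ and $\tp_q(\mathbf x[\beta/i])$.

The four adjacencies within a tuple are determined by $\tp_1$. A round of $k$-CCWL aggregates over at most two cells, so the round-$t$ color of $\mathbf x$ is determined by $\tp_{2t+1}(\mathbf x)$. The multiset of all colors is then determined by $\tp_{k+2t+1}(\emptyset)$. A quantifier of $\TC_k$ also ranges over two cells, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
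Let $d$ be the common dimension of $K$ and $L$, and let $\Delta$ be the simplex on $\{0,\dots,d\}$.

\medskip\noindent\emph{Step 1: fibers.} Label each vertex of $\Sd K$ by the dimension of the cell it represents. This gives a simplicial map $\Sd K\to\Delta$ that is injective on each cell. For a face $S$ of $\Delta$, let $K_S$ be the set of cells of $\Sd K$ with label set $S$. For $z\in\Sd^r\Delta$, let $S(z)$ be the smallest face of $\Delta$ containing $z$.

The cells of $\Sd^{q+1}K$ are the pairs $(z,\phi)$ with $z\in\Sd^q\Delta$ and $\phi\in K_{S(z)}$. Such a cell has the dimension of $z$ and the attribute of $\phi$. Moreover, $(z,\phi)\subseteq(z',\phi')$ if and only if $z\subseteq z'$ and $\phi\subseteq\phi'$. The same description applies to $L$.

By Lemma~\ref{lem:local}, the labeled complexes $\Sd K$ and $\Sd L$ have the same $T$. Unfolding the definition of star types gives a bijection between their ordered cells that preserves labels and attributes and commutes with taking prefixes. An ordering $\omega$ of $S$ orders every cell of $K_S$ and $L_S$, so it yields an attribute-preserving bijection $g_\omega:K_S\to L_S$. If $\omega$ is a prefix of $\omega'$, then
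\begin{equation}\label{eq:prefix}
\phi\subseteq\phi'\iff g_\omega(\phi)\subseteq g_{\omega'}(\phi').
\end{equation}

\medskip\noindent\emph{Step 2: distances.} For $r\ge1$ and $z\in\Sd^r\Delta$, let $\Gamma(z)$ be the smallest cell of $\Sd\Delta$ containing $z$. It is a chain of faces of $\Delta$ with largest member $S(z)$. For a face $S$, put
\[
U_S^r=\{z\in\Sd^r\Delta:S(z)\supseteq S\},\quad
A_S^r=\{z:S(z)=S\},\quad
Z_S^r=\{z\in U^r_S:S\notin\Gamma(z)\}.
\]
Make $U_S^r$ a graph by joining two cells when one contains the other. We claim that the distance from $A^r_S$ to $Z^r_S$ is at least $2^r$.

These two sets are disjoint, and each is closed under taking faces within $U_S^r$. So a shortest path between them begins by going up and ends by going down. It also alternates, since inclusion is transitive. Thus it has the form $z_0\subset z_1\supset z_2\subset\dots\supset z_{2l}$ with $l\ge1$. This proves the claim for $r=1$.

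For $r>1$, each $z_i$ is a chain of cells of $\Sd^{r-1}\Delta$, and it has the same $\Gamma$ as its largest member. The largest members of $z_{2i}$ and $z_{2i+2}$ both belong to the chain $z_{2i+1}$, so they are equal or adjacent. We obtain a path of length at most $l$ from $A^{r-1}_S$ to $Z^{r-1}_S$ in $U^{r-1}_S$. By induction $l\ge2^{r-1}$, which proves the claim.

For $z\in U^q_S$, let $\delta_S(z)$ be the distance in $U_S^q$ from $z$ to $A^q_S$. By the claim, $\delta_S(z)<2^q$ implies $S\in\Gamma(z)$.

\medskip\noindent\emph{Step 3: the strategy.} For each $S$, Duplicator keeps an interval $I_S$, initially $[0,2^q]$. In each round, she calls $S$ \emph{active} at $z\in U^q_S$ if $\delta_S(z)$ is at most the midpoint of $I_S$. By Step 2, the sets active at $z$ form a chain $S_1\subset\dots\subset S_l$, and $S_l=S(z)$. Let $\omega(z)$ list $S_1$, then $S_2\setminus S_1$, and so on, each in increasing order. Duplicator plays the bijection
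\[
(z,\phi)\mapsto(z,g_{\omega(z)}(\phi)).
\]
After Spoiler pebbles a cell over $z$, she replaces $I_S$ by its upper half if $S$ was active at $z$, and by its lower half otherwise.

After $q$ rounds, $I_S=[b_S,b_S+1]$ for an integer $b_S$. Consider a pebble over $z\in U^q_S$. If $S$ was active at $z$ when the pebble was placed, then $\delta_S(z)\le b_S$. Otherwise $\delta_S(z)>b_S+1$.

Now take two pebbles over cells $z\subseteq z'$, each with the active sets from the round in which it was placed. For $S\subseteq S(z)$, the cells $z$ and $z'$ are equal or adjacent in $U_S^q$. So $S$ was active for both pebbles or for neither. In particular, $S(z)$ was active for both. The active chain of the first pebble is therefore an initial segment of that of the second, and $\omega(z)$ is a prefix of $\omega(z')$. By \eqref{eq:prefix}, inclusion and non-inclusion are preserved. If $z\not\subseteq z'$, inclusion fails in both complexes. Dimensions and attributes are preserved by construction, so Duplicator wins.
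\end{proof}

\section{Manifolds and Homotopy Invariants}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
In a closed PL $d$-manifold, the cofaces of any cell have measure $(d,(-1)^d)$. So all cells have one Euler color, which depends only on $d$, and the Euler type amounts to $\chi$. Apply Corollary~\ref{cor:main}, and recall that $\chi=0$ when $d$ is odd. For the last claim, use Theorem~\ref{thm:main}(2) with $q=s$. The number of copies of a complex with at most $s$ cells is determined by $\tp_s(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homotopy}]
The Euler type determines $\chi$, which gives one direction. Conversely, let $P$ be a homotopy invariant that is a function of the Euler type.

Let $\sigma$ be a maximal cell of a complex $X$, of dimension $j\ge1$. Let $\beta$ be a small closed $j$-simplex in its interior, and put $X_0=|X|\setminus\operatorname{int}\beta$. Let $D\subset S^j$ be a PL hemisphere. Form the wedges $X\vee D$ and $X_0\vee S^j$ at a vertex of $X$ and an interior point of $D$. Match $\beta$ with $S^j\setminus\operatorname{int}D$, match $\partial D$ with $\partial\beta$, and match the remaining points by the identity. Matched pieces are PL homeomorphic. Matched points have PL homeomorphic neighborhoods, so they have the same Euler color. The two wedges therefore have the same Euler type. Since $X\vee D\simeq X$ and $X_0\simeq X\setminus\{\sigma\}$, we get
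\begin{equation}\label{eq:detach}
P(X)=P\big((X\setminus\{\sigma\})\vee S^j\big).
\end{equation}

Remove the positive-dimensional cells of $X$ one at a time in this way, always forming the wedge at the same vertex. The remaining vertex set is a wedge of $0$-spheres. Hence $P(X)=P(Y)$ for a wedge $Y$ of spheres with $\chi(Y)=\chi(X)$. Applying \eqref{eq:detach} to the top cell of $\Delta^j$ in $Z\vee\Delta^j$ also gives $P(Z)=P(Z\vee S^{j-1}\vee S^j)$ for every $Z$ and $1\le j\le d$. Any two wedges of spheres of dimension at most $d$ with equal $\chi$ become equal after adding such pairs. So $P$ depends only on $\chi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
It suffices to separate any two non-isomorphic manifolds $K,L$ in the class. Call an ordered $d$-cell a \emph{frame}. A \emph{move} either permutes a frame, or replaces its last vertex by the unique other vertex that completes the first $d$ to a frame. Words in the moves act transitively on the frames of each complex, of which there are at most $N=(d+1)!\,n$.

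Two frames have the same first vertex exactly when they are connected by moves that leave the first position alone. So a bijection of frames commuting with the moves induces an isomorphism of complexes. Consequently, a frame $x$ of $K$ and a frame $y$ of $L$ always have different stabilizers. By Schreier's lemma, each stabilizer is generated by words of length at most $2N$. Hence some such word fixes exactly one of $x$ and $y$.

Fix $x$. The sentence stating that some frame is fixed by exactly the same words of length at most $2N$ as $x$ is true in $K$ and false in $L$. The relation $x\cdot w=x'$ is expressed by halving $w$ and quantifying over the middle frame. This reuses three blocks of $d+1$ variables and has quantifier depth $O(\log n)$. For a single move, two variables of the spare block suffice to say, through the boundary relation, that a tuple spans a cell.

Tuples with the same color after $t$ rounds of $k$-WL satisfy the same formulas with $k+1$ variables and quantifier depth $t$ \citep{cfi}. Restricting the update of $k$-CCWL to $\alpha=\beta$ shows that it refines $k$-WL on the cells, round by round. So $O(\log n)$ rounds of $(3d+3)$-CCWL separate $K$ from $L$.
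\end{proof}

\end{document}
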